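\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R_{\mathbf U,\lambda}}
\newcommand{\W}{\mathrm W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Genc}{G_{\mathrm{enc}}}
\newcommand{\htr}{h_{\mathrm{tr}}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of the Error Bound for Kernel Learning of\\ Operators with Multiple Inputs and Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Convergence rates in kernel operator learning rest on sampling inequalities, which control a function through its smoothness and its values at scattered points. Weihs, Liao, Sun and Schaeffer recently obtained such rates for operators between products of Sobolev spaces by quoting two of these inequalities. We give a short proof of their theorem, for its full range of parameters, that quotes no sampling inequality. We compare a function with its value at one nearby sample, integrate, and absorb the error using a rescaled Sobolev inequality. No polynomial reproduction and no covering of the domain are needed. The resulting scalar estimate, together with one Hilbert space identity, controls the input, output and learning errors alike. The only external tools are the Sobolev extension and embedding theorems and the Poincar\'e inequality on a ball.
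\end{abstract}

\section{Introduction}

Many problems in scientific machine learning ask for an approximation of a map
\[
G:X_1\times\cdots\times X_{J_X}\longrightarrow Y_1\times\cdots\times Y_{J_Y}
\]
between products of function spaces. A typical example sends the coefficients and the initial state of a partial differential equation to its solution. The kernel encoder--decoder method samples each function at finitely many points, fits a kernel regressor between the vectors of samples, and interpolates the predicted output. The main theorem of Weihs, Liao, Sun and Schaeffer \cite[Section~3.3]{WLSS} bounds the error of this method:
\begin{align*}
\text{Error}\ \lesssim\ &\text{Worst input reconstruction error}+\text{Worst output reconstruction error}\\
&+\text{Learning error}+\text{Data consistency error}.
\end{align*}

Splitting the error into these four terms is elementary. The difficulty lies in the rates for the first three, which \cite{WLSS} takes from the sampling inequality of Arcang\'eli, L\'opez de Silanes and Torrens \cite[Theorem~4.1]{ALT} and from a second, vector-valued one. These inequalities have only the top-order Sobolev \emph{seminorm} on the right-hand side, and the standard way to prove such bounds is local polynomial approximation. The theorem, however, uses only the full Sobolev \emph{norm}. We show that the full-norm estimate has a direct proof of less than a page.

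\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A sampling argument without polynomials or coverings.} Lemma~\ref{lem:sampling} is proved by using one Sobolev inequality at two scales. The same argument covers Lipschitz boundaries, fractional smoothness, all exponents $p,q\in[1,\infty]$, and the borderline space $\W^{n,1}$.

\item \textbf{One estimate for all three rates.} The two decoders and the regressor obey the same identity (Lemma~\ref{lem:recovery}). Applying Lemma~\ref{lem:sampling} to their residuals gives the theorem of \cite{WLSS}, stated here as Theorem~\ref{thm:main}, with the same exponents and no additional hypothesis. No smallness condition on the fill distances arises.
\end{enumerate}

\subsection{Related Works}

\paragraph{Kernel operator learning}
Batlle, Darcy, Hosseini and Owhadi \cite{BDHO} analyzed the method for one input and one output. The product-space theorem and the four-term splitting that we use are due to \cite{WLSS}. Kempf \cite{Kempf} balances the training budget against the input and output resolutions, and Shi, Yang and Zhou \cite{SYZ} give a resolution-independent analysis. These two works concern different estimates, and the proof in \cite{WLSS} is the only earlier proof of the theorem known to us.

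\paragraph{Sampling inequalities}
On bounded domains, the theory goes back to Duchon \cite{Duchon} and was developed in \cite{NWW,WR,Madych,ALT}. The usual proof approximates the function locally by polynomials, shows that the samples determine these polynomials stably, and sums over a covering of the domain. For small fill distance, the statement of Lemma~\ref{lem:sampling} follows from \cite[Theorem~4.1]{ALT}, so we claim no novelty for it.

The closest predecessor of our argument is Pesenson's approach to Poincar\'e-type inequalities on manifolds, which sums a local estimate over a lattice of balls and removes the intermediate derivatives by an interpolation inequality; see \cite[Section~4]{Pesenson} and \cite[Lemma~5.4]{FFP}. We borrow that idea. Comparison with a nearby sample also appears in \cite{Strichartz,JM}, and deriving interpolation inequalities by dilation is classical. What we add is the way these devices are combined. One dilation estimate for the Stein extension provides both the absorption and the passage to the target norm, while integration over the centers of the balls replaces the lattice.

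\paragraph{Organization of the paper}
Section~\ref{sec:back} fixes notation and lists the classical facts we use. Section~\ref{sec:main} states the assumptions, the sampling estimate and the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:back}

In this section, we record one fact about linear recovery in Hilbert spaces and three textbook facts about Sobolev spaces.

\subsection{General Notation}

We write $B(x,r)$ for an open Euclidean ball, $B=B(0,1)$, and $B_R(\cH)$ for the centered ball of radius $R$ in a normed space $\cH$. The fill distance of a nonempty finite subset $A$ of a bounded domain $\Omega\subset\R^n$ is $h=\sup_{x\in\Omega}\min_{a\in A}\|x-a\|_2$. It satisfies $0<h\le\operatorname{diam}\Omega$.

The seminorm and norm of $\W^{s,p}(\Omega)$ are $|\cdot|_{s,p,\Omega}$ and $\|\cdot\|_{s,p,\Omega}$, and we omit $\Omega$ when it is $\R^n$. In particular, $\|\cdot\|_{0,p,\Omega}$ is the $\mathrm L^p$ norm. For $s=m+\sigma$ with $m\in\N_0$, $0<\sigma<1$ and $p<\infty$,
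\[
|u|_{s,p,\Omega}^p=\sum_{|\beta|=m}\int_\Omega\int_\Omega
\frac{|\partial^\beta u(y)-\partial^\beta u(z)|^p}{\|y-z\|_2^{n+\sigma p}}\,dy\,dz .
\]
The full norm is the $\ell^p$-sum of the $\mathrm L^p$ norm and the seminorms with orders in
\[
I_s:=\{1,\ldots,\lfloor s\rfloor\}\cup\{s\}.
\]
We call $(s,p)$ \emph{admissible} in dimension $n$ if
\[
p=1,\ s\ge n,\qquad\text{or}\qquad 1<p<\infty,\ s>n/p,\qquad\text{or}\qquad p=\infty,\ s\in\{1,2,\ldots\}.
\]
For such pairs, Sobolev functions are always identified with their continuous representatives.

\subsection{Optimal Recovery from Linear Measurements}

Let $L:H\to Z$ be a bounded linear map between real Hilbert spaces, with $\dim Z<\infty$. Let $\lambda\ge0$ be such that $LL^*+\lambda\Id$ is invertible, as is the case if $\lambda>0$ or $L$ is onto. Set
\[
T_\lambda:=L^*(LL^*+\lambda\Id)^{-1}.
\]
The following standard lemma treats interpolation and ridge regression together.

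\begin{lemma}[Recovery bounds]\label{lem:recovery}
For $f\in H$, the residual $e=f-T_\lambda Lf$ satisfies
\[
\|T_\lambda Lf\|_H\le\|f\|_H,\qquad \|e\|_H\le\|f\|_H,\qquad \|Le\|_Z\le\sqrt\lambda\,\|f\|_H .
\]
Moreover, for $S\in Z$, the element $T_\lambda S$ is the minimum-norm solution of $Lg=S$ if $\lambda=0$, and the minimizer of $\|Lg-S\|_Z^2+\lambda\|g\|_H^2$ if $\lambda>0$.
\end{lemma}

\subsection{Sobolev Spaces}

The next theorem lists everything that we quote. None of it involves sampling sets.

\begin{theorem}[Extension, embedding and Poincar\'e inequality]\label{thm:classical}
Let $(s,p)$ be admissible and let $\Omega\subset\R^n$ be a bounded Lipschitz domain.
\begin{enumerate}[label=(\roman*)]
\item Every $u\in\W^{s,p}(\Omega)$ has an extension $v\in\W^{s,p}(\R^n)$ such that, with $C=C(\Omega,s,p)$,
\[
\|v\|_{0,p}\le C\|u\|_{0,p,\Omega},\qquad \|v\|_{s,p}\le C\|u\|_{s,p,\Omega}.
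\]
\item One has $\W^{s,p}(\Omega)\hookrightarrow C^0(\overline\Omega)$. One also has $\W^{s,p}(\R^n)\hookrightarrow\W^{k,q}(\R^n)$ whenever
\begin{equation}\label{eq:range}
k\in\N_0,\qquad p\le q\le\infty,\qquad k<s-n/p+n/q .
\end{equation}
\item If $w\in\W^{s,p}(B)$ has mean zero, then $\|w\|_{0,p,B}\le C(n,s,p)\,|w|_{\min\{1,s\},p,B}$.
\end{enumerate}
\end{theorem}

Part (i) is Stein's theorem \cite[Chapter~VI, Theorem~5]{Stein}. His operator is the same for all integer orders, including zero, and is therefore bounded for fractional orders by interpolation \cite[Theorem~14.2.3]{BS}. For (ii), see \cite[Theorem~4.12]{AF} and, for fractional $s$, \cite[Sections~2.5.7 and~2.7.1]{Triebel} together with (i). Part (iii) is in \cite[Section~5.8.1]{Evans} for $s\ge1$, and is Jensen's inequality for $s<1$. We use (ii) and (iii) in the following familiar form.

\begin{lemma}[Seminorm form of the embeddings]\label{lem:embed}
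Let $(s,p)$ be admissible. Suppose that $(k,q)$ satisfies \eqref{eq:range}, or that $k\in I_s$ and $q=p$. There is a constant $C$ such that, for all $w\in\W^{s,p}(\R^n)$,
\begin{align}
|w|_{k,q}&\le C\bigl(\|w\|_{0,p}+|w|_{s,p}\bigr),\label{eq:sobolev}\\
\max_{y\in\overline B}|w(y)-w(0)|&\le C\sum_{l\in I_s}|w|_{l,p,B}.\label{eq:osc}
\end{align}
\end{lemma}

\section{Main Results}\label{sec:main}

In this section, we describe the setting of \cite{WLSS}, state the sampling estimate, and then state the error bound that follows from it.

\subsection{Assumptions}

The four assumptions below restate Assumptions S.1, M.2, O.2 and L.1--L.3 of \cite{WLSS}. The first two concern the spaces and the measurements.

\begin{description}
\item[S.1] For $j=1,\ldots,J$, the set $\Omega_j\subset\R^{n_j}$ is a bounded Lipschitz domain and $(s_j,p_j)$ is admissible in dimension $n_j$. The parameters $q_j\in[1,\infty]$ and $t_j\in\N_0$ satisfy
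\[
\alpha_j:=s_j-t_j-n_j\Bigl(\frac1{p_j}-\frac1{q_j}\Bigr)_+>0 .
\]
The Hilbert space $\cH_j$ of real functions on $\Omega_j$ embeds in $\W^{s_j,p_j}(\Omega_j)$ with norm at most $\kappa_j$. The products $\cH=\prod_j\cH_j$ and $X=\prod_j\W^{t_j,q_j}(\Omega_j)$ carry the $\ell^2$-sums of the component norms.

\item[M.1] The set $A_j\subset\Omega_j$ has $m_j\ge1$ points and fill distance $h_j$. The encoder $E_ju=(u(a))_{a\in A_j}$ maps $\cH_j$ onto a subspace $Z_j\subset\R^{m_j}$, and $D_j:Z_j\to\cH_j$ is minimum-norm interpolation. With $Z=\prod_jZ_j$, the maps $E:\cH\to Z$ and $D:Z\to\cH$ act componentwise.
\end{description}

We take one such system $(\cH_X,X,E_X,D_X,Z_X)$ for the inputs and another, $(\cH_Y,Y,E_Y,D_Y,Z_Y)$, for the outputs, and mark their parameters by subscripts. Put $d_X=\sum_jm_{X,j}$ and $d_Y=\sum_km_{Y,k}$. We write $\|D_Y\|_{\mathrm{op}}$ for the norm of $D_Y:(Z_Y,\|\cdot\|_2)\to Y$. The other two assumptions concern the operator and the learning step.

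\begin{description}
\item[O.1] The operator $G$ maps $B_R(\cH_X)$ into $\cH_Y$. There are a constant $M_R$ and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that, for $x,x'\in B_R(\cH_X)$,
\[
\|G(x)\|_{\cH_Y}\le M_R,\qquad \|G(x)-G(x')\|_Y\le\omega(\|x-x'\|_X).
\]

\item[L.1] The bounded Lipschitz domain $\Upsilon\subset\R^{d_X}$ contains $E_X(B_R(\cH_X))$. The kernel $\Gamma:\Upsilon\times\Upsilon\to\R^{d_Y\times d_Y}$ has a reproducing kernel Hilbert space $\cH_\Gamma$ that embeds in $\W^{\tau,2}(\Upsilon)^{d_Y}$ with norm at most $\kappa_\Gamma$, where $\tau>d_X/2$. The function $\Genc\in\cH_\Gamma$ equals $E_Y\circ G\circ D_X$ on $E_X(B_R(\cH_X))$.

The training inputs $x_1,\ldots,x_N\in B_R(\cH_X)$ give the data $U_i=E_Xx_i$ and $S_i=E_YG(x_i)$. The points $U_i$ have fill distance $\htr$ in $\Upsilon$. Finally, $\lambda\ge0$, and the block matrix $\Gamma(\mathbf U,\mathbf U)=(\Gamma(U_i,U_l))_{i,l=1}^N$ is invertible if $\lambda=0$.
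\end{description}

For $c\in(\R^{d_Y})^N$, write $\Gamma(U,\mathbf U)c=\sum_i\Gamma(U,U_i)c_i$. The kernel interpolant ($\lambda=0$) or ridge estimator ($\lambda>0$) of the data $c$ is
\[
(\cR c)(U):=\Gamma(U,\mathbf U)\bigl(\Gamma(\mathbf U,\mathbf U)+\lambda\Id\bigr)^{-1}c .
\]
With $\mathbf S=(S_i)_{i=1}^N$, the learned operator and the consistency residual are
\[
\overline G:=D_Y\circ(\cR\mathbf S)\circ E_X,\qquad \eta:=\bigl(S_i-\Genc(U_i)\bigr)_{i=1}^N .
\]

\begin{remark}[Linearly dependent measurements]
If $Z_Y\ne\R^{d_Y}$, we extend $D_Y$ by zero on $Z_Y^\perp$, which preserves its norm. One may instead let $\Gamma$ act on $Z_Y$, with the same proof. If $\Upsilon$ is a domain in a subspace $Z_X$ of dimension $d<d_X$, the proof gives the exponent $\tau-d/2$ in place of $\tau-d_X/2$. This implies the bound below, up to the constant, because $\htr\le\operatorname{diam}\Upsilon$.
\end{remark}

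\subsection{A Scalar Sampling Estimate}

All three rates come from the next lemma, which is proved in Appendix~\ref{sec:proofs:main}.

\begin{lemma}[Sampling estimate with the full norm]\label{lem:sampling}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain and let $(s,p)$ be admissible. Let $q\in[1,\infty]$ and $t\in\N_0$ satisfy $\alpha:=s-t-n(1/p-1/q)_+>0$. There is a constant $C_*=C_*(\Omega,s,p,t,q)$ such that
\[
\|u\|_{t,q,\Omega}\le C_*\,h^{\alpha}\Bigl(\|u\|_{s,p,\Omega}+h^{n/p-s}\|u\|_{\ell^p(A)}\Bigr)
\]
for every $u\in\W^{s,p}(\Omega)$ and every nonempty finite set $A\subset\Omega$ with fill distance $h$.
\end{lemma}

\begin{remark}[Why one sample suffices]
Replacing $u(x)$ by a nearby sample costs terms of the form $h^k|u|_{k,p}$ with $k>0$, which at first sight limits the rate to first order. However, \eqref{eq:sobolev} at the coarser scale $Mh$ bounds each term by a multiple of $M^{-k}\|u\|_{0,p}+M^{s-k}h^s\|u\|_{s,p}$. For a large fixed $M$, the first part is absorbed by the left-hand side, and the second has the full order $h^s$.
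\end{remark}

\subsection{Kernel Learning for Multi-Input, Multi-Output Operators}

We now state the theorem, with constants expressed through those of Lemma~\ref{lem:sampling}. Set
\[
C_X:=\max_{j}\kappa_{X,j}\,C_*(\Omega_{X,j},s_{X,j},p_{X,j},t_{X,j},q_{X,j}),
\qquad
C_\Gamma:=\max\{1,\kappa_\Gamma\}\,C_*(\Upsilon,\tau,2,0,\infty),
\]
and define $C_Y$ in the same way as $C_X$.

\begin{theorem}[Error bound of Weihs, Liao, Sun and Schaeffer]\label{thm:main}
Suppose that the input and output systems satisfy \textup{S.1} and \textup{M.1}, and that \textup{O.1} and \textup{L.1} hold. Then, for every $x\in B_R(\cH_X)$,
\begin{align*}
\|G(x)-\overline G(x)\|_Y
&\le\omega\Bigl(C_XR\max_{1\le j\le J_X}h_{X,j}^{\alpha_{X,j}}\Bigr)
+C_YM_R\max_{1\le k\le J_Y}h_{Y,k}^{\alpha_{Y,k}}\\
&\quad+C_\Gamma\|D_Y\|_{\mathrm{op}}\bigl(\htr^{\tau-d_X/2}+\sqrt\lambda\bigr)\|\Genc\|_{\cH_\Gamma}
+\|D_Y\|_{\mathrm{op}}\|(\cR\eta)(E_Xx)\|_2 .
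\end{align*}
\end{theorem}

\begin{remark}[Recovering the original statement]
Since $\omega$ is nondecreasing, the three constants can be replaced by their maximum $C$. This gives the statement in \cite{WLSS}, with any choice of the thresholds imposed there on the fill distances. As in \cite{WLSS}, the spaces, the domain $\Upsilon$ and the kernel $\Gamma$ are fixed first. The constant is then independent of the fill distances, of $\lambda$, and of the functions.
\end{remark}

\begin{remark}[Comparison of the proofs]
Table~\ref{tab:compare} sets the two proofs side by side. Lemma~\ref{lem:sampling} says less than \cite[Theorem~4.1]{ALT}, which has the seminorm $|u|_{s,p,\Omega}$ on the right, allows other discrete norms, and includes some cases with $\alpha=0$. None of these refinements enters the theorem of \cite{WLSS}.
\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
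\begin{tabularx}{\linewidth}{lYY}
\toprule
&\textbf{Proof in \cite{WLSS}}&\textbf{Present proof}\\
\midrule
\textbf{Recovery maps}&Lax--Milgram theorem, then separate bounds for decoders and regressor&One identity, \eqref{eq:energy}\\
\textbf{Reconstruction rates}&Quoted from \cite{ALT}, which uses local polynomial interpolation and a covering&Lemma~\ref{lem:sampling}, proved here without either\\
\textbf{Learning rate}&A second quoted inequality, for vector-valued functions&Lemma~\ref{lem:sampling} again\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs. Both finish with the same splitting of the error.}
\label{tab:compare}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have derived the error bound of \cite{WLSS} from one Hilbert space identity and one scalar sampling estimate, and we have proved that estimate from textbook Sobolev theory. Its proof uses the samples only through the fact that each point of the domain has one within distance $h$. The argument does not track how $C_\Gamma$ grows with the encoded dimension $d_X$. Such control would be needed to balance the number of sensors against the number of training pairs in this setting.

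\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Background Section}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
For $S\in Z$, put $c=(LL^*+\lambda\Id)^{-1}S$ and $g=T_\lambda S=L^*c$, so that $S-Lg=\lambda c$. If $S=Lf$, then $Le=\lambda c$ and $\langle e,g\rangle_H=\langle Le,c\rangle_Z=\lambda\|c\|_Z^2$. Hence
\begin{equation}\label{eq:energy}
\|f\|_H^2=\|g\|_H^2+\|e\|_H^2+2\lambda\|c\|_Z^2 .
\end{equation}
Since $\|Le\|_Z^2=\lambda\cdot\lambda\|c\|_Z^2$, all three bounds follow.

If $\lambda=0$, then $Lg=S$, and \eqref{eq:energy} shows that every other solution has larger norm. If $\lambda>0$, then $L^*(Lg-S)+\lambda g=0$, so $g$ is the critical point of the strictly convex ridge functional.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
By Theorem~\ref{thm:classical}(ii), inequality \eqref{eq:sobolev} reduces to the usual norm equivalence $\|w\|_{s,p}\le C(\|w\|_{0,p}+|w|_{s,p})$, whose proof we recall. Fix a nonnegative $\rho\in C_c^\infty(B)$ with integral one. For $|\beta|=l<s$, write
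\[
\partial^\beta w=(\partial^\beta\rho)*w+\int_B\rho(y)\bigl(\partial^\beta w-\partial^\beta w(\cdot-y)\bigr)\,dy .
\]
The last term has $\mathrm L^p$ norm at most $C|w|_{\min\{l+1,s\},p}$. This follows from the fundamental theorem of calculus if $l+1\le s$, and from Jensen's inequality otherwise. Thus $|w|_{l,p}\le C(\|w\|_{0,p}+|w|_{\min\{l+1,s\},p})$, and downward induction on $l$ gives the equivalence.

For \eqref{eq:osc}, subtract from $w|_B$ its mean, which changes neither side. Then apply the embedding $\W^{s,p}(B)\hookrightarrow C^0(\overline B)$ and bound the $\mathrm L^p$ part of the norm by Theorem~\ref{thm:classical}(iii).
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:proofs:main}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
All constants depend only on $\Omega,s,p,t,q$. If $q<p$, then $\|u\|_{t,q,\Omega}\le C\|u\|_{t,p,\Omega}$ by H\"older's inequality, and $\alpha$ is the same as for $q=p$. We may therefore assume $q\ge p$. Let $v$ be the extension of $u$ from Theorem~\ref{thm:classical}(i).

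\medskip\noindent\emph{Step 1: dilate.}
For any $r>0$, apply \eqref{eq:sobolev} to $w=v(r\,\cdot)$. We have $|w|_{k,q}=r^{k-n/q}|v|_{k,q}$, and likewise for the other terms. The two bounds on the extension give
\begin{equation}\label{eq:dilate}
\sum_{k\in I_s}r^k|v|_{k,p}+\sum_{k=0}^t r^{k+n/p-n/q}|v|_{k,q}
\le C\bigl(\|u\|_{0,p,\Omega}+r^s\|u\|_{s,p,\Omega}\bigr),
\end{equation}
with $C$ independent of $r$. The pairs $(k,q)$ in the second sum satisfy \eqref{eq:range} because $\alpha>0$.

\medskip\noindent\emph{Step 2: compare with a nearby sample.}
Each $x\in\Omega$ has a point of $A$ within distance $h$. Applying \eqref{eq:osc} to $w=v(x+h\,\cdot)$, we obtain
\begin{equation}\label{eq:pointwise}
|u(x)|\le\max_{a\in A,\ \|x-a\|_2\le h}|u(a)|+C\sum_{k\in I_s}h^{k-n/p}|v|_{k,p,B(x,h)} .
\end{equation}
For a given point, or a given pair of points, the centers $x$ of the balls $\overline{B(x,h)}$ containing it form a set of measure at most $|B|h^n$. For $p<\infty$, Tonelli's theorem therefore gives
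\[
\int_\Omega\ \sum_{a\in A,\ \|x-a\|_2\le h}|u(a)|^p\,dx\le|B|h^n\|u\|_{\ell^p(A)}^p,
\qquad
\int_\Omega|v|_{k,p,B(x,h)}^p\,dx\le|B|h^n|v|_{k,p}^p ,
\]
for integer and fractional $k$ alike. Taking the $\mathrm L^p(\Omega)$ norm of \eqref{eq:pointwise}, or its supremum if $p=\infty$, yields
\begin{equation}\label{eq:first}
\|u\|_{0,p,\Omega}\le Ch^{n/p}\|u\|_{\ell^p(A)}+C\sum_{k\in I_s}h^k|v|_{k,p}.
\end{equation}

\medskip\noindent\emph{Step 3: absorb.}
Let $\theta=\min I_s=\min\{1,s\}>0$ and $M\ge1$. Then $h^k\le M^{-\theta}(Mh)^k$ for $k\in I_s$. By \eqref{eq:first} and \eqref{eq:dilate} with $r=Mh$,
\[
\|u\|_{0,p,\Omega}\le Ch^{n/p}\|u\|_{\ell^p(A)}+C_1M^{-\theta}\bigl(\|u\|_{0,p,\Omega}+M^sh^s\|u\|_{s,p,\Omega}\bigr),
\]
where $C_1$ does not depend on $M$. Fix $M$ so that $C_1M^{-\theta}\le1/2$. Then
\[
\|u\|_{0,p,\Omega}\le Ch^s\bigl(\|u\|_{s,p,\Omega}+h^{n/p-s}\|u\|_{\ell^p(A)}\bigr).
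\]
Insert this into \eqref{eq:dilate} with $r=h$. For $k=0,\ldots,t$ we get
\[
|u|_{k,q,\Omega}\le|v|_{k,q}\le Ch^{\alpha+t-k}\bigl(\|u\|_{s,p,\Omega}+h^{n/p-s}\|u\|_{\ell^p(A)}\bigr).
\]
Since $h^{t-k}\le(\operatorname{diam}\Omega)^{t-k}$, summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reconstruction.}
Consider the input system, omitting the subscript $X$ on its components, and let $u\in\cH_X$. Apply Lemma~\ref{lem:recovery} with $L=E_j:\cH_j\to Z_j$ and $\lambda=0$, so that $T_0=D_j$. Both $D_jE_ju_j$ and $u_j-D_jE_ju_j$ have norm at most $\|u_j\|_{\cH_j}$, and the latter vanishes on $A_j$. By Lemma~\ref{lem:sampling},
\[
\|u_j-D_jE_ju_j\|_{t_j,q_j,\Omega_j}\le C_Xh_j^{\alpha_j}\|u_j\|_{\cH_j}.
\]
Squaring and summing over $j$ gives
\begin{equation}\label{eq:rec}
\|D_XE_Xu\|_{\cH_X}\le\|u\|_{\cH_X},\qquad
\|u-D_XE_Xu\|_X\le C_X\Bigl(\max_jh_{X,j}^{\alpha_{X,j}}\Bigr)\|u\|_{\cH_X}.
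\end{equation}
The same bounds hold with $Y$ in place of $X$.

\medskip\noindent\emph{Learning.}
Now let $Lf=(f(U_i))_{i=1}^N$ on $\cH_\Gamma$. The reproducing property gives $L^*c=\Gamma(\cdot,\mathbf U)c$ and $LL^*=\Gamma(\mathbf U,\mathbf U)$, so $T_\lambda=\cR$. Put $e=\Genc-\cR L\Genc$. For a unit vector $\xi\in\R^{d_Y}$, consider the scalar function $u=\langle\xi,e(\cdot)\rangle$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:recovery} give
\[
\|u\|_{\tau,2,\Upsilon}\le\kappa_\Gamma\|e\|_{\cH_\Gamma}\le\kappa_\Gamma\|\Genc\|_{\cH_\Gamma},
\qquad
\|u\|_{\ell^2(\{U_1,\ldots,U_N\})}\le\|Le\|_2\le\sqrt\lambda\,\|\Genc\|_{\cH_\Gamma}.
\]
Apply Lemma~\ref{lem:sampling} with $(s,p,t,q)=(\tau,2,0,\infty)$, for which $\alpha=\tau-d_X/2$. Since $u$ is continuous and $\xi$ is arbitrary,
\begin{equation}\label{eq:learn}
\|e(U)\|_2\le C_\Gamma\bigl(\htr^{\tau-d_X/2}+\sqrt\lambda\bigr)\|\Genc\|_{\cH_\Gamma}
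\qquad\text{for all }U\in\Upsilon .
\end{equation}

\medskip\noindent\emph{Assembly.}
Let $x\in B_R(\cH_X)$ and $U=E_Xx\in\Upsilon$. By \eqref{eq:rec}, $D_XU$ lies in $B_R(\cH_X)$. Hence $y=G(D_XU)$ satisfies $\|y\|_{\cH_Y}\le M_R$ and $E_Yy=\Genc(U)$. Since $\mathbf S=L\Genc+\eta$, we have $\cR\mathbf S=\Genc-e+\cR\eta$, and therefore
\[
G(x)-\overline G(x)=\bigl(G(x)-G(D_XE_Xx)\bigr)+\bigl(y-D_YE_Yy\bigr)+D_Y\,e(U)-D_Y(\cR\eta)(U).
\]
Take norms in $Y$. Bound the first term by O.1, \eqref{eq:rec} and the monotonicity of $\omega$, the second by \eqref{eq:rec} for the outputs, and the third by \eqref{eq:learn}. The fourth is at most $\|D_Y\|_{\mathrm{op}}\|(\cR\eta)(U)\|_2$. These are the four terms of the theorem.
\end{proof}

\end{document}
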